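# Differentiable Stopping Time Can Decelerate Underdamped Momentum Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentiable stopping time tunes an optimizer by differentiating the time it needs to reach a target $\varepsilon$. Its known guarantee is that a discrete sensitivity with time step $h$ approximates the exact gradient to order $h$. We show that this guarantee has a sharp limit, and that the exact gradient can itself point uphill.

We study underdamped inertial dynamics with constant viscous and Hessian-driven damping. The objective is smooth and strongly convex in dimension at least two, with a simple smallest Hessian eigenvalue at the minimizer. For almost every initial state and most small targets, the gradient of the stopping time follows the oscillation period instead of the decay rate. On quadratics with a Gaussian initial state, projected stochastic gradient descent then *maximizes* the expected stopping time over a parameter box, up to an additive constant. In the same setting, the relative error of the discrete sensitivity vanishes in probability as $\varepsilon\to0$ if and only if $h=o(\varepsilon^p)$. The exponent $p$ is explicit and is the same for all Runge–Kutta schemes. Finally, for Nesterov's method with step size $1/L$ on sufficiently ill-conditioned quadratics of this kind, the normalized sensitivity averaged over targets has the wrong sign for almost every damping ratio in any given compact subinterval of $(0.618,1)$.

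## 1 Introduction

The time needed to reach a prescribed accuracy is a natural training loss in learning to optimize (L2O). Xie, Fong, Yuan and Wen [1] minimize it with first-order methods. They differentiate the stopping time $T_J$ of an ordinary differential equation (ODE) and define a sensitivity $\nabla_\theta N_J$ for its Euler discretization. For a fixed target and a sufficiently small step, they prove $\|\nabla_\theta N_J-\nabla_\theta T_J\|=O(h)$. They suggest two improvements: removing the restriction to small steps, and using better integrators.

Both suggestions treat $\nabla_\theta T_J$ as the signal to be recovered. For a momentum method, however, the stopping criterion oscillates, and the algorithm stops in the first dip that is deep enough. A derivative measures how that dip moves. It does not register that an earlier dip is about to become deep enough. More damping lengthens the period and so delays each dip, even though it shortens the stopping time overall.

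We show that this effect determines the leading term of the gradient, for generic objectives and an open set of parameters. Throughout, the dimension is at least two and the smallest Hessian eigenvalue at the minimizer is simple. The contributions are as follows.

- **The exact gradient.** For underdamped inertial dynamics on a smooth strongly convex function, $\nabla_\theta\log T_J$ tends to the gradient of the logarithm of the slowest mode's period. This holds for almost every initial state, outside a set of targets of finite logarithmic measure (Theorem 1).
- **A sharp step-size threshold.** On quadratics with a Gaussian initial state, the discrete sensitivity tracks this gradient exactly when $h=o(\varepsilon^p)$. Neither a higher-order scheme nor the exact flow sampled on a grid improves the exponent (Theorem 2).
- **Consequences for training.** In that quadratic setting, training with the exact gradient, or with a sufficiently accurate sensitivity, drives the parameters to the slowest corner of a box. The slowdown can be any constant factor (Theorem 3). For Nesterov's method at its usual step size on ill-conditioned quadratics, the sign error persists on average over targets between about 62% and 100% of critical damping (Theorem 4).

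### 1.1 Related Work

**Differentiable Stopping Times.** Chen, Amos and Nickel [4] differentiate event times of ODEs and note that the number of events can jump. Xie, Yin and Wen [2] train inertial dynamics by minimizing an expected stopping time. They assume that expectation and differentiation commute, and leave this assumption for future study. The approach is developed further in [1] and applied to restart policies in [3]. We show that the interchange fails, with a reversal of sign, for constant damping. These dynamics belong to the framework of [1]. We do not treat the vanishing viscous damping $\alpha/t$ used in [2].

**Bias of Pathwise Gradients.** It is classical that discontinuities can bias a pathwise derivative [5], and Suh et al. [6] give examples in differentiable simulation. The discontinuities here are grazing events [7]. Control textbooks record that the settling time of an oscillator jumps as its damping varies [8]. The existence of jumps is therefore known. To our knowledge, the limiting gradient, its effect on training and the step-size threshold are new.

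**ODE Models of Momentum.** Our dynamics were introduced by Alvarez, Attouch, Bolte and Redont [9]. They also have the form of the high-resolution ODE of Nesterov's method for strongly convex functions [10]. O'Donoghue and Candès [11] explain the ripples of that method by a damped sinusoid in the slowest mode, and we start from the same description.

## 2 Stopping-Time Gradients of Momentum: From Continuous to Discrete

Let $f\in C^\infty(\mathbb R^d)$, $d\ge2$, be strongly convex. Choose orthonormal coordinates in which the minimizer is $0$ and $Q=\nabla^2f(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. We assume throughout that
$$0<\lambda_1<\lambda_2\le\dots\le\lambda_d .$$
The learnable parameters $\theta=(a,b)$ are the damping coefficients in
$$\ddot x+\big(aI+b\nabla^2f(x)\big)\dot x+\nabla f(x)=0. \tag{1}$$
In the state $z=(x,\dot x)$, this is a system $\dot z=-\mathcal A(\theta,z)$ as in [1]. The initial state $z_0$ does not depend on $\theta$. We work in the underdamped region
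$$\Theta=\{(a,b):a>0,\ b>0,\ a+b\lambda_i<2\sqrt{\lambda_i}\text{ for all }i\}.$$
Mode $i$ has decay rate, frequency and complex exponent
$$\gamma_i=\frac{a+b\lambda_i}{2},\qquad \omega_i=\sqrt{\lambda_i-\gamma_i^2},\qquad \nu_i=-\gamma_i+\mathrm i\omega_i .$$
We use the criterion $J(x)=\|\nabla f(x)\|^2$ from the validation experiment of [1], and write the target as $\varepsilon=e^{-2\ell}$.

### 2.1 The Gradient of the Continuous Stopping Time

**Definition 1 (Continuous Stopping Time [1]).** Let $T_J=\inf\{t\ge0:J(x(t))\le\varepsilon\}$.

Write $J(t)=J(x(t))$. If $T_J>0$ and $\dot J(T_J)\ne0$, then by [1, Theorem 1] the stopping time is continuously differentiable near $\theta$, with
$$\nabla_\theta T_J=-\frac{\nabla_\theta J(t)}{\dot J(t)}\bigg|_{t=T_J}. \tag{2}$$
Our results involve the vectors
$$W(\theta)=-\nabla_\theta\log\omega_1=\frac{\gamma_1}{2\omega_1^2}(1,\lambda_1),\qquad G(\theta)=\frac{W(\theta)}{\gamma_2}.$$

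**Theorem 1 (The Gradient Follows the Period).** *Fix $\theta\in\Theta$. For almost every $z_0\in\mathbb R^{2d}$, we have $T_J\to\infty$ as $\ell\to\infty$, and the following hold.*

1. *There is a set $\mathcal E\subset[0,\infty)$ of finite Lebesgue measure such that, for $\ell\notin\mathcal E$, we have $\dot J(T_J)\neq0$ and*
$$\nabla_\theta T_J=T_J\,W(\theta)+O(1)\qquad(\ell\to\infty).$$
2. *If $f$ is quadratic or $\gamma_2<2\gamma_1$, then $T_J/\ell\to1/\gamma_2$.*

The proof is in Appendix A. When both parts apply, the limit of the gradient of $T_J/\ell$ and the gradient of its limit are
$$G=\frac{\gamma_1}{2\gamma_2\omega_1^2}(1,\lambda_1)\qquad\text{and}\qquad\nabla_\theta\frac1{\gamma_2}=-\frac1{2\gamma_2^2}(1,\lambda_2). \tag{3}$$
They have opposite signs in both coordinates.

To see why, note that the slowest mode vanishes at times $\tau_j\approx j\pi/\omega_1$. At these times the gradient norm drops to about $e^{-\gamma_2\tau_j}$. Hence $T_J\approx\tau_j$, where the index $j$ is determined by $\gamma_2$. Formula (2) holds $j$ fixed, whereas the gain from damping comes from reducing $j$.

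### 2.2 The Discrete Sensitivity: A Sharp Threshold

Now let $f(x)=x^\top Qx/2$, so that (1) reads $\dot z=M(\theta)z$. Consider a scheme
$$z_{k+1}=S(hM)z_k,\qquad t_k=kh,$$
where $S(s)=1+s+O(s^2)$ is analytic near $0$ with real coefficients. This covers forward Euler, every consistent Runge–Kutta method, and the exact flow $S=\exp$.

**Definition 2 (Discrete Stopping Time and Sensitivity [1]).** With $J_k=J(x_k)$, let $N=N_J=\min\{k\ge0:J_k\le\varepsilon\}$ and
$$\nabla_\theta N_J=\frac{h\,\nabla_\theta J_N}{J_{N-1}-J_N}. \tag{4}$$
A gradient or sensitivity is set to zero when the corresponding stopping time is zero.

The step size enters through
$$\chi=h\,\varepsilon^{-p},\qquad p=\frac12\Big(1-\frac{\gamma_1}{\gamma_2}\Big).$$

**Theorem 2 (Sharp Approximation Error).** *Let $f$ be quadratic, let $z_0\sim\mathcal N(0,I_{2d})$, and let $\mathcal K\subset\Theta$ be compact. There are $c,C,h_0,\varepsilon_0>0$, depending only on $Q,\mathcal K,S$, such that the following hold for $\theta\in\mathcal K$, $h\le h_0$ and $\varepsilon\le\varepsilon_0$.*

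1. *The continuous stopping time satisfies*
$$\mathbb E\,|T_J-\ell/\gamma_2|\le C,\qquad \mathbb E\,\|\nabla_\theta T_J-\ell G\|\le C.$$
2. *If $\chi\le1$, then $\mathbb E\,|hN_J-\ell/\gamma_2|\le C$ and*
$$c\,\ell\chi-C\le\mathbb E\,\|\nabla_\theta N_J-\nabla_\theta T_J\|\le C\,\ell\chi+C.$$
3. *For all $\chi_0,\xi>0$ there are $c',\varepsilon_1>0$ such that $\mathbb P(\|\nabla_\theta N_J\|\le\xi\ell)\ge c'$ whenever $\chi\ge\chi_0$ and $\varepsilon\le\varepsilon_1$.*

*Consequently, for fixed $\theta$ and any choice $h=h(\varepsilon)\le h_0$, the relative error*
$$\frac{\|\nabla_\theta N_J-\nabla_\theta T_J\|}{\|\nabla_\theta N_J\|+\|\nabla_\theta T_J\|}$$
*tends to zero in probability as $\varepsilon\to0$ if and only if $h=o(\varepsilon^p)$.*

The proof is in Appendix B. The theorem is consistent with the $O(h)$ bound of [1], which fixes the target. It shows how that bound deteriorates at high accuracy: for $1/\ell\ll\chi\le1$, the mean error has order
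$$h\,\varepsilon^{-p}\log(1/\varepsilon).$$
The small-step restriction therefore cannot be removed, even though $\|z_k-z(t_k)\|\to0$ as $k\to\infty$ for each fixed $h\le h_0$. The decisive dip has width of order $\varepsilon^p$, and the grid must resolve it whatever the order of the scheme. A solver that locates events between grid points is not subject to part 3, but it then approximates the uphill gradient of part 1.

## 3 Applications to Learning Momentum Parameters

### 3.1 L2O Selects the Slowest Parameters

Keep the setting of Theorem 2. Let $\mathcal B=[a_-,a_+]\times[b_-,b_+]\subset\Theta$ be a box with corners $\theta_\pm=(a_\pm,b_\pm)$, and let $F(\theta)=\mathbb E\,T_J$. Consider the training iteration
$$\theta_{n+1}=\operatorname{proj}_{\mathcal B}(\theta_n-\eta\,g_n),$$
where $g_n$ is computed at $\theta_n$ from a fresh Gaussian initial state. We allow two choices:

- $g_n=\nabla_\theta T_J$, in which case we set $\bar\chi=0$;
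- $g_n=\nabla_\theta N_J$, with a step $h$ such that $\bar\chi=\max_{\mathcal B}\chi\le1$.

**Theorem 3 (Deceleration by Training).** *There is $C=C(Q,\mathcal B,S)$ such that, for all sufficiently small $\varepsilon$, all $\theta_0\in\mathcal B$, all $0<\eta\le1/\ell$ and all $n\ge C/(\eta\ell)$,*
$$\mathbb E\,\|\theta_n-\theta_-\|\le C\Big(\frac1\ell+\bar\chi\Big),\qquad \mathbb E\,F(\theta_n)\ge\sup_{\mathcal B}F-C(1+\ell\bar\chi).$$
*Moreover, $\sup_{\mathcal B}F/\inf_{\mathcal B}F\to\gamma_2(\theta_+)/\gamma_2(\theta_-)$ as $\varepsilon\to0$.*

The proof is in Appendix C. The last ratio can be made arbitrarily large by moving $\theta_-$ toward the origin. Training approaches the slowest corner even if it starts at the fastest one.

The identity $\nabla F=\mathbb E\,\nabla_\theta T_J$ cannot hold throughout $\mathcal B$ for small $\varepsilon$. Its right side is positive in both coordinates, yet $F(\theta_+)<F(\theta_-)$.

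The proof of Theorem 3 also allows adding to $g_n$ any term whose conditional expected norm is bounded independently of $\varepsilon$. Thus a loss over a fixed time horizon with bounded total weight, as in the combined objective of [1], does not change the conclusion.

### 3.2 Nesterov's Method at Its Usual Step Size

The sign error also occurs without small steps. Let $f$ be quadratic, $L\ge\lambda_d$ and $\kappa=L/\lambda_1$. Consider
$$x_{k+1}=(I-Q/L)\big(x_k+\beta(x_k-x_{k-1})\big),\qquad x_{-1}=x_0,\qquad \beta=\frac{\sqrt\kappa-\zeta}{\sqrt\kappa+\zeta}.$$
The parameter is the damping ratio $\zeta\in(0,1)$, and $\zeta=1$ is the standard critical tuning. The decay rate per iteration is
$$\gamma=-\tfrac12\log\big((1-1/\kappa)\beta\big),$$
which is strictly increasing in $\zeta$. Define $\partial_\zeta N_J$ by (4) with $h=1$.

**Theorem 4 (Wrong Sign at a Fixed Step).** *For every compact interval $I\subset(0,1)$ and $\xi>0$, there is $\kappa_0(I,\xi)$ with the following property. Suppose that $\kappa\ge\kappa_0$ and that the first coordinate of $x_0$ is nonzero. Then, for almost every $\zeta\in I$, we have $N_J/\ell\to1/\gamma$ and*
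$$\liminf_{\Lambda\to\infty}\frac1\Lambda\int_0^\Lambda\frac{\partial_\zeta N_J}{N_J}\,\mathrm d\ell\ \ge\ \frac{\zeta}{1-\zeta^2}\left(1-\frac{\pi\sqrt{1-\zeta^2}}{4\zeta}\right)-\xi .$$
*The integrand is read as zero when $N_J=0$.*

The proof is in Appendix D. The main term is positive exactly when
$$\zeta>\frac{\pi}{\sqrt{16+\pi^2}}\approx0.6177 .$$
In this range, increasing $\zeta$ reduces the asymptotic iteration count, while the averaged sensitivity recommends decreasing it.

## 4 A Worked Example

Take $f(x)=\frac12x_1^2+2x_2^2$, the objective in Figure 1 of [1], with the dynamics (1) and $\theta=(\frac12,\frac12)$. Then $\gamma_1=\frac12$, $\gamma_2=\frac54$ and $\omega_1^2=\frac34$. The two vectors in (3) are
$$\tfrac4{15}(1,1)\qquad\text{and}\qquad-\tfrac8{25}(1,4).$$
For a Gaussian initial state, the discrete sensitivity has vanishing relative error exactly when $h=o(\varepsilon^{3/10})$. On the box $[\frac1{200},\frac12]^2$, training from this $\theta$ with exact gradients multiplies the expected stopping time by $100-o(1)$ as $\varepsilon\to0$.

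## 5 Conclusion

For the underdamped dynamics (1) on quadratics, the approximation theorem of [1] meets two limits. The discrete sensitivity needs a step that is polynomially small in the target, and the gradient it then recovers points toward slower parameters. More accurate integration removes neither limit.

Our results are asymptotic in the target, and their onset depends on the gap $\lambda_2-\lambda_1$. They do not cover the heavy-ball case $b=0$, time-varying damping, or criteria that decrease strictly along the trajectory. We do not claim that the constant in Theorem 4 is optimal. The mechanism suggests using a monotone criterion, such as a Lyapunov function, or an estimator that accounts for jumps between dips.

## A Proof of Theorem 1

In the appendices we write $T=T_J$ and $\delta=\sqrt\varepsilon=e^{-\ell}$. Here $y(t)=\nabla f(x(t))$, and constants may depend on $f,\theta,z_0$.

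**Step 1: Expansion of the trajectory.** The energy $f(x)+\frac12\|\dot x\|^2$ has derivative at most $-a\|\dot x\|^2$. By LaSalle's principle, $z(t)\to0$.

The linearization at $0$ has eigenvalues $\nu_i,\bar\nu_i$. Hence, for each $\xi>0$, a quadratic Lyapunov function gives $z(t)=O(e^{-(\gamma_1-\xi)t})$, uniformly in a neighborhood of $(\theta,z_0)$. Bounds of the same form hold for the first derivatives in $(\theta,z_0)$. Indeed, these solve linear equations whose matrix converges to the linearization and whose forcing is $O(\|z\|)$.

In coordinates, (1) reads $\ddot x_i+2\gamma_i\dot x_i+\lambda_ix_i=n_i$, where
$$n=-(\nabla f(x)-Qx)-b(\nabla^2f(x)-Q)\dot x .$$
This function vanishes to second order at $z=0$. Along the trajectory, $n$ and its first derivatives in $(t,\theta,z_0)$ are therefore $O(e^{-2(\gamma_1-\xi)t})$. Put
$$w_i=\frac{\lambda_i}{\omega_i}(\dot x_i-\bar\nu_ix_i),\quad\text{so that}\quad \operatorname{Im}w_i=\lambda_ix_i,\qquad \dot w_i=\nu_iw_i+\frac{\lambda_i}{\omega_i}n_i . \tag{5}$$
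If $\gamma_i<2\gamma_1$ or $f$ is quadratic, the limit
$$A_i=\lim_{t\to\infty}e^{-\nu_it}w_i(t)=w_i(0)+\frac{\lambda_i}{\omega_i}\int_0^\infty e^{-\nu_is}n_i(s)\,\mathrm ds$$
exists and is $C^1$ in $(\theta,z_0)$. This always includes $i=1$.

Let $\gamma_*=\gamma_2$ for quadratic $f$, and $\gamma_*=\min(\gamma_2,2\gamma_1)$ otherwise. Variation of constants in (5) gives, for every $0<\sigma<\gamma_*-\gamma_1$,
$$y=m\,e_1+r,\qquad m(t)=\operatorname{Im}(A_1e^{\nu_1t}),\qquad r,\ \dot r,\ \ddot r,\ \nabla_\theta r=O(e^{-(\gamma_1+\sigma)t}). \tag{6}$$
Here we also used that $\nabla f(x)-Qx$ vanishes to second order. Under the hypothesis of part 2, we obtain in the same way, for some $\sigma'>0$,
$$y_2(t)=\operatorname{Im}(A_2e^{\nu_2t})+O(e^{-(\gamma_2+\sigma')t}). \tag{7}$$

**Step 2: Generic initial states.** Let $A=A_1$, or $A=(A_1,A_2)$ under the hypothesis of part 2. The derivative of $z_0\mapsto A$ at $0$ is given by the linear forms $w_i(0)$, so it is onto. The flow $\Phi_t$ is a local diffeomorphism, it eventually brings each point close to $0$, and $A_i\circ\Phi_t=e^{\nu_it}A_i$. Thus $A$ is a submersion everywhere, and preimages of null sets are null. In particular, $A_1\ne0$ almost everywhere.

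The set $\{(t,z_0):x(t)=0\}$ is a manifold of dimension $d+1<2d$, so its projection to $z_0$ is null. For almost every $z_0$, therefore, $y$ never vanishes, and $T\to\infty$ as $\ell\to\infty$.

**Step 3: Location of the stopping time.** Write $m(t)=|A_1|e^{-\gamma_1t}\sin(\omega_1t+\varphi)$, with zeros $\tau_j=(j\pi-\varphi)/\omega_1$. For large $\ell$, one of them lies in $[T-\pi/\omega_1,T)$, and $\|y\|>\delta$ there. By (6),
$$\delta\le Ce^{-(\gamma_1+\sigma)T}. \tag{8}$$
Since $\|y(T)\|=\delta$, it follows that for some $j$,
$$|m(T)|\le Ce^{-(\gamma_1+\sigma)T},\qquad |T-\tau_j|\le Ce^{-\sigma T}. \tag{9}$$

**Step 4: Transversality.** Let $I_j=[\tau_j-\rho,\tau_j+\rho]$ for a small fixed $\rho>0$. For large $j$, (6) gives on $I_j$
$$\|\dot y\|\ge ce^{-\gamma_1\tau_j},\qquad \|y\|\le C(\rho+e^{-\sigma\tau_j})e^{-\gamma_1\tau_j},\qquad\|\ddot y\|\le Ce^{-\gamma_1\tau_j}.$$
For $\rho$ small enough, $\ddot J=2\|\dot y\|^2+2y^\top\ddot y\ge ce^{-2\gamma_1\tau_j}$ on $I_j$. Define $\ell_j$ by $e^{-2\ell_j}=\min_{I_j}J$. If $T\in I_j$, then $\ell\le\ell_j$, and strong convexity gives
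$$\dot J(T)^2\ge c\,e^{-2\gamma_1T}\delta^2\big(1-e^{-2(\ell_j-\ell)}\big).$$
Let $\mathcal E$ be the union of a bounded initial interval and the intervals $[\ell_j-e^{-\sigma\tau_j},\ell_j]$ for large $j$. It has finite measure, and for $\ell\notin\mathcal E$,
$$|\dot J(T)|\ge c\,\delta\,e^{-(\gamma_1+\sigma/2)T}. \tag{10}$$

**Step 5: The gradient.** Set $V(t)=tW-\nabla_\theta\varphi/\omega_1$. The operator $\nabla_\theta+V\partial_t$ annihilates the phase $\omega_1t+\varphi$. It therefore maps $m$ to $O(1+t)\,m$. By (6) and (9), at $t=T$,
$$\|\nabla_\theta J+V\dot J\|\le C\delta\,Te^{-(\gamma_1+\sigma)T}.$$
With (2) and (10), this gives $\|\nabla_\theta T-V(T)\|\le CTe^{-\sigma T/2}$, which proves part 1.

**Step 6: The growth rate.** Under the hypothesis of part 2, $\gamma_*=\gamma_2$. Letting $\sigma$ approach $\gamma_2-\gamma_1$ in (8) gives $\limsup T/\ell\le1/\gamma_2$.

For fixed $A_1\neq0$ and almost every $A_2$, the Borel–Cantelli lemma gives $|\sin(\omega_2\tau_j+\arg A_2)|\ge j^{-2}$ for all large $j$. By Step 2, this holds for almost every $z_0$. Then (7) and (9) yield
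$$\delta\ge|y_2(T)|\ge cT^{-2}e^{-\gamma_2T}.$$
Hence $\liminf T/\ell\ge1/\gamma_2$. ∎

## B Proof of Theorem 2

Constants are uniform in $\theta\in\mathcal K$, $h\le h_0\le1$ and $\varepsilon\le\varepsilon_0$.

**Interpolation.** Let $A_i=w_i(0)$ as in (5), and let $R=\|z_0\|$. The $A_i$ are independent, uniformly nondegenerate planar Gaussians, and $|A_i|+\|\nabla_\theta A_i\|\le CR$. Define
$$\tilde\nu_i=-\tilde\gamma_i+\mathrm i\tilde\omega_i=h^{-1}\log S(h\nu_i).$$
Then $\tilde\nu_i-\nu_i$ and its $\theta$-gradient are $O(h)$. For small $h_0$, we have $0<\tilde\gamma_1<\tilde\gamma_2\le\tilde\gamma_i$ for $i\ge2$, and $\alpha=\tilde\gamma_1/\tilde\gamma_2$ stays in a compact subset of $(0,1)$.

Since $w_i$ is a left eigenvector of $M$, we have $\nabla f(x_k)=y(t_k)$ for the curve
$$y_i(t)=\operatorname{Im}(A_ie^{\tilde\nu_it}).$$
In this appendix, $J(t)=\|y(t)\|^2$ refers to this curve. It satisfies $\|y\|+\|\dot y\|+\|\ddot y\|\le CRe^{-\tilde\gamma_1t}$.

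Let $\tilde W=-\nabla_\theta\log\tilde\omega_1$ and $D=\nabla_\theta+t\tilde W\partial_t$. The vector $\nabla_\theta\tilde\nu_1+\tilde\nu_1\tilde W$ is real, so
$$Dy_1=\operatorname{Im}\big(e^{\tilde\nu_1t}\nabla_\theta A_1\big)+t(\nabla_\theta\tilde\nu_1+\tilde\nu_1\tilde W)\,y_1 .$$
For $i\ge2$ we have $\|Dy_i\|\le CR(1+t)e^{-\tilde\gamma_2t}$. Therefore
$$\|Dy\|\le C\big(Re^{-\tilde\gamma_1t}+t\|y\|\big). \tag{11}$$
Taylor's formula gives
$$\Delta_k:=J_{k-1}-J_k=-h\dot J(t_k)+E_k,\qquad |E_k|\le Ch^2R^2e^{-2\tilde\gamma_1t_k},$$
where $E_k$ equals $h^2\ddot J/2$ at a point of $[t_{k-1},t_k]$. Substituting in (4), we obtain for $N\ge1$
$$\nabla_\theta N_J-t_N\tilde W=\frac{h\,DJ(t_N)}{\Delta_N}-t_N\tilde W\,\frac{E_N}{\Delta_N}. \tag{12}$$

The denominator can be small. We cancel it by averaging over the target, in the spirit of the Kac–Rice formula.

**Proposition 1 (Averaging over the Target).** *Let $k\ge1$, and let $B_k$ be the event that $N_J=k$ for some target in $[\varepsilon,4\varepsilon]$. Let $\mathbb E'$ denote expectation for $z_0\sim\mathcal N(0,4I)$. If $\Psi(z_0)\ge0$ is invariant under positive scaling, then*
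$$\mathbb E\big[\Psi\,\mathbf 1_{\{N=k\}}\big]\le C\varepsilon^{-1}\,\mathbb E'\big[\Psi\,\Delta_k\mathbf 1_{B_k}\big].$$

*Proof.* Replacing $(z_0,\varepsilon)$ by $(sz_0,s^2\varepsilon)$ changes neither $N$ nor $\Psi$. For $1\le s\le2$, the density of $sz_0$ is at most $4^d$ times that of $\mathcal N(0,4I)$. Hence the left side is at most $4^d\,\mathbb E'[\Psi\mathbf 1_{\{N(\varepsilon')=k\}}]$ for every $\varepsilon'\in[\varepsilon,4\varepsilon]$. Average over $\varepsilon'$, and note that $N(\varepsilon')=k$ implies $J_k\le\varepsilon'<J_{k-1}$. ∎

**Upper bounds for $\chi\le1$.** Set $t_*=\ell/\tilde\gamma_2$, $u=u_k=\delta e^{\tilde\gamma_2t_k}$ and $\tilde\chi=h\delta^{\alpha-1}$. Then
$$he^{-\tilde\gamma_1t_k}=\delta\,\tilde\chi\,u^{-\alpha},\qquad \tilde\chi=\chi\,e^{O(h\ell)}. \tag{13}$$
Since $\chi\le1$, we have $h\ell\le C$, so $\tilde\chi$ and $\chi$ agree up to constant factors.

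On $B_k$, we have $\|y(t_k)\|\le2\delta$ and $\|y(t_j)\|>\delta$ for all $j<k$. Suppose that $u\ge1$, so that $t_k\ge t_*$ is large. Some grid point $t_j\in[t_k-C,t_k)$ lies within $h$ of a zero of $y_1$. At that point,
$$\delta<\|y(t_j)\|\le CR\big(he^{-\tilde\gamma_1t_k}+e^{-\tilde\gamma_2t_k}\big)\le CR\,\delta\,u^{-\alpha}.$$
Thus $R\ge cu^\alpha$ on $B_k$ whenever $u\ge1$.

For each fixed $q$, the product of $(1+R)^q$ and the density of $\mathcal N(0,4I)$ is at most a constant times the density of $\mathcal N(0,5I)$. Under the latter law, $y_1(t_k)$ and $y_2(t_k)$ are independent Gaussians with standard deviations at least $ce^{-\tilde\gamma_1t_k}$ and $ce^{-\tilde\gamma_2t_k}$. Hence
$$\mathbb E'\big[(1+R)^q\mathbf 1_{B_k}\big]\le C_q\,\delta e^{\tilde\gamma_1t_k}\,u.$$
For $u\ge1$, take a fixed $q\ge2+3/\alpha$ and use $R\ge cu^\alpha$. For all $u$ we obtain
$$\mathbb E'\big[(1+R)^2\mathbf 1_{B_k}\big]\le C\,\delta e^{\tilde\gamma_1t_k}\min(u,u^{-2}). \tag{14}$$

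Since $t_k\delta=t_kue^{-\tilde\gamma_2t_k}\le Cue^{-\tilde\gamma_1t_k}$, estimate (11) gives on $B_k$
$$|\dot J(t_k)|+\|DJ(t_k)\|\le C(1+u)(1+R)\,\delta e^{-\tilde\gamma_1t_k}.$$
Put $\pi_k=\min(u_k^{1-\alpha},u_k^{-1})$, so that $\pi_k\le e^{-c|t_k-t_*|}$. By (13) and (14),
$$\varepsilon^{-1}\mathbb E'\big[h(|\dot J(t_k)|+\|DJ(t_k)\|)\mathbf 1_{B_k}\big]\le Ch\pi_k,\qquad \varepsilon^{-1}\mathbb E'\big[|E_k|\mathbf 1_{B_k}\big]\le Ch\chi\pi_k .$$

Apply Proposition 1 with $\Psi=1$, with $\Psi=h\|DJ(t_k)\|/\Delta_k$, and with $\Psi=|E_k|/\Delta_k$. The last two are set to zero where $\Delta_k\le0$, and all three are scale invariant. The first choice gives $\mathbb P(N=k)\le Ch\pi_k$. Also $\mathbb P(N=0)\le C\varepsilon$, and $N$ is finite because $y(t)\to0$. Summing over $k$ yields
$$\mathbb E|t_N-t_*|\le C,\qquad \mathbb E\frac{h\|DJ(t_N)\|}{\Delta_N}\le C,\qquad \mathbb E\frac{t_N|E_N|}{\Delta_N}\le C\ell\chi, \tag{15}$$
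where the fractions are zero for $N=0$.

Because $h\ell\le C$, both $t_*-\ell/\gamma_2$ and $t_*\tilde W-\ell G$ are bounded. Now (12) gives
$$\mathbb E|t_N-\ell/\gamma_2|\le C,\qquad\mathbb E\|\nabla_\theta N_J-\ell G\|\le C(1+\ell\chi). \tag{16}$$

**Part 1.** Take $S=\exp$, fix $\varepsilon$, and let $h\to0$. For each direction $z_0/R$, the analytic function $J(t)/R^2$ has countably many critical values. The radius $R$ is independent of the direction and has a density. So almost surely $J(0)\ne\varepsilon$ and $\varepsilon$ is not a critical value of $J$. In that case $t_N\to T$ and $\nabla_\theta N_J\to\nabla_\theta T$. Fatou's lemma applied to (16) proves part 1.

**Part 2.** The upper bounds follow from (16) and part 1. For the lower bound, use (15) to choose a constant $C_1$ such that the event
$$\Omega=\{|t_N-t_*|\le C_1,\ R\le C_1,\ |A_1|\ge1/C_1\}$$
has probability at least $1/2$.

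On $\Omega$, let $t\in[t_{N-1},t_N]$. By (13), $he^{-\tilde\gamma_1t}$ has order $\chi\delta$, and so $\|y(t)\|\le C\delta$. Also $\delta e^{\tilde\gamma_1t}\le C\delta^{1-\alpha}$ is small. Thus $y_1$ is near one of its zeros, which gives $|\dot y_1|\ge ce^{-\tilde\gamma_1t}$ and $\ddot J\ge ce^{-2\tilde\gamma_1t}$. It follows that
$$E_N\ge c\chi^2\delta^2,\qquad \Delta_N\le h\max_{[t_{N-1},t_N]}|\dot J|\le C\chi\delta^2 .$$
The last term of (12) therefore has norm at least $c\ell\chi$ on $\Omega$. By (15) and part 1, the first term on the right of (12) and the difference $t_N\tilde W-\nabla_\theta T$ have bounded expected norms. This proves the lower bound.

**Part 3.** First, $\tilde\chi$ is bounded below by a positive constant depending on $\chi_0$. For $h\le1/\ell$ this follows from (13), and for $h>1/\ell$ we have $\tilde\chi\ge e^{c\ell}/\ell$.

Let $\Lambda\ge1$ be a large constant, and define $\bar t$ by $he^{-\tilde\gamma_1\bar t}=\Lambda\delta$. Then $\bar t\le\ell/\tilde\gamma_1$. Also $\bar t\to\infty$ as $\varepsilon\to0$, since $h/\delta\ge\chi_0\delta^{-\gamma_1/\gamma_2}$. Moreover,
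$$e^{-\tilde\gamma_2\bar t}=\delta\,(\Lambda/\tilde\chi)^{1/\alpha}.$$
Hence there is $c_1=c_1(\Lambda,\chi_0)\in(0,1]$ such that, if $|A_i|\le c_1$ for all $i\ge2$, then $\|(y_2,\dots,y_d)\|\le\delta/2$ on the window $[\bar t-\pi/\tilde\omega_1,\bar t)$.

Let $\Omega'$ be the event that $|A_i|\le c_1$ for $i\ge2$, that $1\le|A_1|\le2$, and that $|y_1(t_k)|\le\delta/2$ at some grid point of the window. Given $|A_1|\le2$, the last condition holds when $\arg A_1$ is within $ch/\Lambda$ of some $-\tilde\omega_1t_k$. For large $\Lambda$, these are at least $c/h$ disjoint arcs. Therefore $\mathbb P(\Omega')\ge c'(\Lambda,\chi_0)>0$.

On $\Omega'$ we have $R\le C$ and $t_N<\bar t$. If $N=0$, the sensitivity is zero. Otherwise, put $H=he^{-\tilde\gamma_1t_N}\ge\Lambda\delta$. The inequality
$$|\sin\phi|+|\sin(\phi-\psi)|\ge|\sin\psi|, \tag{17}$$
with $\psi=\tilde\omega_1h$, gives $|y_1(t_{N-1})|\ge cH-\delta$. So $\Delta_N\ge cH^2$ for large $\Lambda$. On the other hand,
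$$h\|\nabla_\theta J_N\|\le Ch\delta(1+t_N)e^{-\tilde\gamma_1t_N}\le C\ell\delta H.$$
Thus $\|\nabla_\theta N_J\|\le C\ell/\Lambda$, with $C$ independent of $\Lambda$. Taking $\Lambda\ge C/\xi$ proves part 3.

**The threshold.** By part 1, $\nabla_\theta T/\ell\to G\neq0$ in probability. If $\chi\to0$, part 2 shows that the relative error tends to zero in probability. Otherwise $\chi\ge\chi_0>0$ along a sequence of targets. Along that sequence, part 3 with $\xi=\|G\|/4$ shows that the relative error exceeds $1/2$ with probability at least $c'-o(1)$. ∎

## C Proof of Theorem 3

Let $g_*>0$ be a lower bound for both coordinates of $G$ on $\mathcal B$, and put $Z_n=\|g_n-\ell G(\theta_n)\|$. Theorem 2, applied conditionally on $\theta_n$, gives $\mathbb EZ_n\le C(1+\ell\bar\chi)$.

Let $s_n\ge0$ be either coordinate of $\theta_n-\theta_-$. The projection acts coordinatewise, so
$$s_{n+1}\le(s_n-\eta\ell g_*)_++\eta Z_n .$$
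Set $n_0=\lceil\operatorname{diam}(\mathcal B)/(\eta\ell g_*)\rceil$. Since $\eta\ell\le1$, we have $n_0\le C/(\eta\ell)$. For $n\ge n_0$, iterating over the last $n_0$ steps gives
$$s_n\le(s_{n-n_0}-n_0\eta\ell g_*)_++\eta\sum_{j=n-n_0}^{n-1}Z_j=\eta\sum_{j=n-n_0}^{n-1}Z_j .$$
Hence $\mathbb Es_n\le C(1/\ell+\bar\chi)$, which is the first claim.

By Theorem 2, $|F-\ell/\gamma_2|\le C$ on $\mathcal B$. The function $1/\gamma_2$ is Lipschitz on $\mathcal B$, with its maximum at $\theta_-$ and its minimum at $\theta_+$. The other two claims follow. ∎

## D Proof of Theorem 4

**Step 1: The slowest mode.** Put $q_i=1-\lambda_i/L$. Coordinate $i$ has characteristic polynomial $r^2-q_i(1+\beta)r+q_i\beta$. If $q_i=0$, the coordinate vanishes after one step. Otherwise the roots are nonreal with modulus $\sqrt{q_i\beta}$, because $q_i<1-\zeta^2/\kappa=4\beta/(1+\beta)^2$.

For $i=1$ the roots are $e^{-\gamma\pm\mathrm i\psi}$, where $\psi\in(0,\pi/2)$ and $\tan^2\psi=(1-\zeta^2)/(\kappa-1)$. Primes denote derivatives in $\zeta$, and in this appendix $W=-\psi'/\psi$. As $\kappa\to\infty$, uniformly on $I$,
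$$\psi\to0,\qquad\frac\gamma\psi\to\frac{\zeta}{\sqrt{1-\zeta^2}},\qquad W\to\frac\zeta{1-\zeta^2},\qquad \gamma'=O(\psi). \tag{18}$$

Fix the instance until Step 5. Since $\lambda_1$ is simple,
$$\nabla f(x_k)=Be^{-\gamma k}(\sin\phi_k\,e_1+r_k),\qquad\phi_k=k\psi+\varphi .$$
Here $B\ne0$ and $\varphi$ are smooth in $\zeta$, $r_k\perp e_1$, and $\|r_k\|+\|r_k'\|=O(e^{-\sigma k})$ for some $\sigma>0$. Define
$$X(\phi)=e^\gamma|\sin(\phi-\psi)|,\qquad Y(\phi)=|\sin\phi|,\qquad\mu=\max\{0,\log(X/Y)\},$$
and write $X_k,Y_k$ for the values at $\phi_k$.

**Step 2: Generic damping ratios.** We have $\phi_k'=k\psi'+O(1)$, with $\psi'\ne0$ on $I$. Consider the three sinusoids $\sin\phi$ and $e^\gamma\sin(\phi-\psi)\pm\sin\phi$. Their amplitudes are nonzero and their phases are smooth in $\zeta$. So the set of $\zeta\in I$ for which one of them has modulus below $k^{-2}$ at $\phi_k$ has measure $O(k^{-2})$. By Borel–Cantelli, for almost every $\zeta$ and all large $k$,
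$$Y_k\ge k^{-2},\qquad|X_k^2-Y_k^2|\ge k^{-4}. \tag{19}$$
We may also assume that $Y_k\neq0$ for every $k$, because the first coordinate of $x_k$ is a nonzero polynomial in $\beta$. Then $\log J_k=-2\gamma k+O(\log k)$, which proves $N_J/\ell\to1/\gamma$.

For almost every real $v$, the first $n$ terms of the sequence $kv \bmod 1$ have discrepancy $O(n^{-1/2})$ [12, Chapter 2, §3]. That is, the fraction of them in any interval differs from its length by $O(n^{-1/2})$, uniformly over intervals. A shift of the sequence preserves this bound. Since $\psi'\ne0$, we may assume it for $\phi_k/\pi$.

**Step 3: The contribution of one index.** Let $\mu_k$ be the length of $\{\ell:N_J=k\}$, and suppose that $k$ is large and $\mu_k>0$. Then $J_k<J_j$ for all $j<k$. Taking $j=k-1$ and using (19) gives
$$X_k>Y_k,\qquad\mu_k\le\tfrac12\log(J_{k-1}/J_k)\le\mu(\phi_k)+O(e^{-\sigma k}).$$
Among the preceding $\lceil\pi/\psi\rceil$ indices, one has $Y_j\le\psi$. Comparison with this index gives $Y_k\le K\psi$. By (18), the constant $K$ can be chosen to depend only on $I$ once $\kappa$ is large.

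Differentiating $J_k$ and using (19), we find that on $\{N_J=k\}$
$$\frac{\partial_\zeta N_J}{N_J}=\Gamma(\phi_k)+O\Big(\frac{Y_k}{k(X_k^2-Y_k^2)}\Big),\qquad\Gamma(\phi)=\frac{2\psi'\sin\phi\cos\phi-2\gamma'\sin^2\phi}{X^2-Y^2}.$$
Where $X>Y>0$, the bound $\log(X/Y)\le(X-Y)/Y$ and (17) give
$$\frac{Y\mu}{X^2-Y^2}\le\frac1{X+Y}\le\frac1{\sin\psi},\qquad|\Gamma|\mu\le\frac{2(|\psi'|+|\gamma'|)}{\sin\psi}\le C_I. \tag{20}$$
After multiplication by $\mu_k$, the error term above is therefore $O(1/k)$. The exponentially small remainders are summable, since by (19) they multiply quantities of polynomial size.

Let $\Psi=(W-\Gamma)_+\,\mu$ on the set $\{X>Y,\ Y\le K\psi\}$, and $\Psi=0$ elsewhere. Let $n$ be the value of $N_J$ at $\ell=\Lambda$. Summing over the indices gives
$$\int_0^\Lambda\frac{\partial_\zeta N_J}{N_J}\,\mathrm d\ell\ge W\Lambda-\sum_{k=1}^n\Psi(\phi_k)-O(\log n). \tag{21}$$

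**Step 4: Equidistribution.** The function $\Psi$ is $\pi$-periodic and has finitely many discontinuities per period. By (20), $\Psi\le C(1+\log(1/Y))$. For small $\rho>0$, its restriction to $\{Y>\rho\}$ is Riemann integrable, so its averages along $\phi_k$ converge to its mean.

For the remaining part, Step 2 gives $\#\{k\le n:Y_k\le s\}\le ns+C\sqrt n$ and $\min_{k\le n}Y_k\ge cn^{-2}$. Integrating the counting bound against $\mathrm ds/s$ over $[cn^{-2},\rho]$ yields
$$\frac1n\sum_{k\le n,\ Y_k\le\rho}\Big(1+\log\frac1{Y_k}\Big)\le\rho\Big(2+\log\frac1\rho\Big)+o(1).$$
Letting $\rho\to0$ shows that $\frac1n\sum_{k\le n}\Psi(\phi_k)\to\frac1\pi\int_{-\pi/2}^{\pi/2}\Psi$. Since $n/\Lambda\to1/\gamma$, (21) implies
$$\liminf_{\Lambda\to\infty}\frac1\Lambda\int_0^\Lambda\frac{\partial_\zeta N_J}{N_J}\,\mathrm d\ell\ge W-\frac1{\pi\gamma}\int_{-\pi/2}^{\pi/2}\Psi(\phi)\,\mathrm d\phi. \tag{22}$$

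**Step 5: Large condition numbers.** The right side of (22) depends only on $\zeta,\kappa,K$. Substitute $\phi=\psi s$. The integrand is supported in $|s|\le\pi K/2$. By (20) and $X\le e^\gamma(Y+\psi)$, it is at most $C_I(1+|\log|s||)$.

Take any sequence with $\kappa\to\infty$ along which $\zeta$ converges in $I$. By (18), for $s\notin\{0,1/2\}$,
$$\mu(\psi s)\to\mathbf 1_{\{s<1/2\}}\log\Big|\frac{1-s}{s}\Big|,\qquad\frac{W-\Gamma(\psi s)}{W}\to\frac1{1-2s}.$$
We apply dominated convergence, enlarge the range of integration, and substitute $v=1-2s$:
$$\limsup\frac1{W\psi}\int_{-\pi/2}^{\pi/2}\Psi\le\int_{-\infty}^{1/2}\log\Big|\frac{1-s}s\Big|\frac{\mathrm ds}{1-2s}=\frac12\int_0^\infty\log\Big|\frac{1+v}{1-v}\Big|\frac{\mathrm dv}v=\frac{\pi^2}4 .$$
The last equality follows from the symmetry $v\mapsto1/v$ and $\sum_{j\ge0}(2j+1)^{-2}=\pi^2/8$.

By compactness of $I$, the right side of (22) is at least $W\big(1-\pi\psi/(4\gamma)\big)-o(1)$, uniformly on $I$ as $\kappa\to\infty$. Inserting the limits (18) completes the proof. ∎
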